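# Near-optimal bounds for online orienteering with time windows and intermediate delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Orienteering Problem with Time Window and Delay (OPTiWinD), a vehicle moves on the segment $[-1,1]$ to serve at most $n$ weighted requests, which are revealed online. Each request stays open for 2 time units, and successive releases are at least $T$ apart. Demange, Ellison and Jouve solved this problem for $T\ge1$ and for $T$ exponentially small in $n$. We treat all $n$ and all $0<T<1$, for deterministic algorithms. We show that the inverses of the optimal performance and of the optimal competitive ratio are within an absolute additive constant of an explicit algebraic number. Their limits as $n\to\infty$ are both $e\log_2(1/T)+O(1)$. We obtain the exact optimal performance for $2/5\le T<1$ and on infinitely many intervals of smaller delays, which disproves a conjecture of these authors. We also determine the worst optimal performance over all geodesic metric spaces of diameter 2.

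## 1. Introduction and related work

### 1.1. Defining the problem

A firefighting team that faces a succession of outbreaks cannot reach all of them in time. Whenever a new fire is reported, it must either carry on or give up its current destination. Reports cannot arrive arbitrarily fast, since each fire has to be assessed first. Demange, Ellison and Jouve [1] modelled this situation as an online orienteering problem with a minimum delay $T$ between releases, which they called OPTiWinD.

Without a delay, no deterministic algorithm can guarantee more than a fraction $1/n$ of the weight of $n$ requests. With a delay of half the diameter, more than a quarter can be guaranteed on a segment. This paper describes the transition between these two cases.

### 1.2. Related work

The problem without delay is a form of the Dynamic Traveling Repair Problem [4] and of the Whack-a-Mole Problem [2]. The closest work is [1], and we know of no later progress on the questions it leaves open.

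On $[-1,1]$, the optimal performance is shown in [1] to be $1/n$ exactly when $T<T_0=1/(2^{n-3}+1)$. The corresponding threshold for the competitive ratio is $T_1=1/(2^{n-1}-2)$, and both quantities are determined for $T\ge1$. For $T_0\le T<1/2$, the best guarantee in [1] is $\frac1n+\frac1{n(n-1)(n+3)}$, which tends to 0 as $n$ grows. For $1/2\le T<1$, a recurrence for the performance is proposed. We show in Section 5 that it cannot hold on the whole of this interval.

We use two ideas from [1]. The first is that a request released at the endpoint behind the vehicle is lost once the vehicle has covered more than half of its remaining distance [1, Remark 3]. The second is to balance the weights so that all choices of the vehicle are equally bad. Such weights, and the rule of switching only to a sufficiently heavy job, already appear in Woeginger's work on online interval scheduling [6]. The constant $(k+1)^{k+1}/k^k$ met below is known from the scheduling of contract algorithms [7] and from Shearer's analysis of the local lemma [5]. Our proofs use no theorem from these papers.

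## 2. Preliminaries

### 2.1. Definitions and notations

Except in Section 7, the space is $[-1,1]$ and $0<T<1$. The vehicle is at 0 at time 0 and has speed at most 1. It may wait or turn at any moment. A request has a location, a release time $r$ and a positive weight, all revealed at time $r$. It is *served* if the vehicle visits its location during $[r,r+2]$. The $i$-th request is $f_i$, its weight is $\delta_i$, and $S_i=\delta_1+\dots+\delta_i$. The set of instances with at most $n$ requests, released at least $T$ apart, is $\mathcal I_{n,T}$.

Let $\sigma_1=0$ and $\sigma_j=2^{j-2}T$ for $j\ge2$. The main parameter is
$$K=K(T)=\max\{j:\sigma_j+T<2\}=1+\lceil\log_2(2/T-1)\rceil\ge2 .$$
We call $T$ *regular* if $\sigma_K+T\le2-1/K$. The delays with a given value of $K$ form an interval, and the non-regular ones occupy a fraction at most $2/K$ of it.

For $k\ge1$, let $\rho_{n,k}$ be the largest real root $R$ of
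$$1+\sum_{j\ge1}(-1)^j\binom{n-(j-1)k}{j}R^{-j}=0,\tag{1}$$
where $\binom aj=0$ for $a<j$. This number is studied in the appendix. There are weights $0<x_1\le\dots\le x_n$, which we call *$(n,k)$-balanced*, whose partial sums $X_i$ satisfy
$$X_{\min(i+k,n)}=\rho_{n,k}\,x_i\qquad(1\le i\le n).\tag{2}$$
As $n\to\infty$, the number $\rho_{n,k}$ tends to
$$\rho_{\infty,k}=\frac{(k+1)^{k+1}}{k^k}=e\Big(k+\frac12\Big)+O(1/k).$$

### 2.2. Performance and competitive ratio

Let $ALG(I)$ be the weight served by an algorithm on an instance $I$. Let $OPT(I)$ be the offline optimum and $W(I)$ the total weight. The *optimal performance* and the *optimal competitive ratio* are
$$\lambda_{n,T}=\sup_{ALG}\inf_{I\in\mathcal I_{n,T}}\frac{ALG(I)}{W(I)},\qquad\gamma_{n,T}=\sup_{ALG}\inf_{I\in\mathcal I_{n,T}}\frac{ALG(I)}{OPT(I)}.$$
The suprema range over deterministic online algorithms, which may depend on $n$ and $T$. We have $\lambda_{n,T}\le\gamma_{n,T}$. Both are non-increasing in $n$, and we write $\lambda_{\infty,T}$ and $\gamma_{\infty,T}$ for their limits.

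### 2.3. Summary of results

Throughout, $\varepsilon_K=CK^{-1/3}\log^2K$, where $C$ is a sufficiently large absolute constant.

- For all $n\ge2$ and $0<T<1$, our main result, Theorem 3, gives
$$\rho_{n,K}-e-1-\varepsilon_K\le\frac1{\gamma_{n,T}}\le\frac1{\lambda_{n,T}}\le\rho_{n,K}.$$
- It follows that $1/\lambda_{\infty,T}$ and $1/\gamma_{\infty,T}$ are both $e\log_2(1/T)+O(1)$. For regular delays tending to 0, both are $e(K+\frac12)+o(1)$.
- Theorem 2 shows that $1/\lambda_{n,T}$ equals a number $\omega_{n,T}$, defined by a finite recurrence, for all $n$ and all $T$ in
$$\mathcal T=\Big[\frac12,\frac23\Big)\cup\bigcup_{k\ge2}\Big[\frac2{2^{k-1}+1},\frac2{2^{k-1}}\Big)=\Big[\frac25,1\Big)\cup\Big[\frac29,\frac14\Big)\cup\Big[\frac2{17},\frac18\Big)\cup\cdots$$

| Delay | Lower bound on $1/\lambda_{n,T}$ | Lower bound on $1/\gamma_{n,T}$ | Upper bound on both |
|---|---|---|---|
| $0<T<1$ | $\rho_{n,K}-e-\varepsilon_K$ | $\rho_{n,K}-e-1-\varepsilon_K$ | $\rho_{n,K}$ |
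| $T$ regular | $\rho_{n,K}-\varepsilon_K$ | $\rho_{n-1,K}-\varepsilon_K$ | $\rho_{n,K}$ |
| $T\in\mathcal T$ | $\omega_{n,T}$ | as in the first row | $\omega_{n,T}$ |

*Table 1: Results on the segment, for $n\ge2$.*

Section 3 gives the algorithm and Section 4 a general strategy of the adversary. Sections 5 and 6 tune this strategy to obtain the exact and the asymptotic results. Section 7 deals with geodesic metric spaces.

## 3. An Algorithm for OPTiWinD with Delays below 1

In this section, we show that a performance of $1/\rho_{n,K}$ can always be guaranteed.

A vehicle heading for an endpoint is in *zone* $j$ if its distance to that endpoint lies in $(\sigma_j,\sigma_{j+1}]$. For $1\le j\le K$, let
$$\kappa(j)=\max\{i:\sigma_i+\sigma_j+T<2\},\qquad\kappa_0=\max\{i:\sigma_i+T<1\}.$$
These numbers lie in $\{1,\dots,K\}$, and $\kappa(1)=K$.

Let $\psi(v)=1-1/v$ for $v\ge1$, and $\psi(v)=0$ otherwise. For $R\ge1$, $0\le j\le K$ and $m\ge0$, we define $V_R(0,m)=V_R(j,0)=R$ and, for $j,m\ge1$,
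$$V_R(j,m)=\min\Big\{V_R(j-1,m),\;V_R(j-1,m-1)\,\psi\big(V_R(\kappa(j),m-1)\big)\Big\}.\tag{3}$$
Informally, $V_R(j,m)$ is the ratio of released weight to secured weight that the vehicle can tolerate when $j$ zones and $m$ requests remain.

By induction, $V_R(j,m)$ is non-increasing in $j$ and in $m$, and $V_R(j,m)/R$ is continuous and non-decreasing in $R$.

**Lemma 1.** *There is a unique $R\ge1$ with $V_R(\kappa_0,n-1)=1$. This number, denoted by $\omega_{n,T}$, is at most $\rho_{n,K}$. For $R=\omega_{n,T}$, we have $V_R(j,m)>1$ for all $j\le K$ and $m\le n-2$.*

*Proof.* Let $\rho=\rho_{n,K}$ and let $x$ be $(n,K)$-balanced. For $0\le m<n$, put
$$U(j,m)=\rho X_{n-m}/X_{\min(n-m+j,n)}.$$
By (2), $U(K,m)=X_{n-m}/x_{n-m}$. Hence $U(j,m)=U(j-1,m-1)\psi(U(K,m-1))$. Since $U$ is non-increasing in $j$ and $\kappa(j)\le K$, induction gives $V_\rho\ge U$. Thus $V_\rho(\kappa_0,n-1)\ge U(K,n-1)=1$, while $V_1(\kappa_0,n-1)\le1$.

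The first two claims now follow from continuity and monotonicity. The last one follows from
$$0<V_R(\kappa_0,n-1)\le V_R(1,n-1)\le R\,\psi(V_R(K,n-2)).\qquad\square$$

We define the algorithm *Sweep*, using $R=\omega_{n,T}$ and $V=V_R$.

**(a)** The vehicle is idle until a request appears. This request opens a *round*. The vehicle heads at unit speed for an endpoint, distinct from its position, such that the request is on its way.

**(b)** During a round, let $S$ be the total weight released in the round so far. Let $A$ be the part of this weight that will have been served if the vehicle goes straight to its destination. Let $A'$ be the same quantity for the opposite endpoint.

**(c)** Suppose that a further request appears while the vehicle is in zone $j$, bringing the total number of releases since time 0 to $n-m$. The vehicle turns towards the opposite endpoint if and only if $S\le V(\kappa(j),m)A'$.

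**(d)** When the vehicle reaches its destination, the round ends and the vehicle becomes idle. A request released at that instant opens the next round.

In (c), the vehicle has been moving in one direction for a time at least $T$. It is therefore within $2-T$ of its destination, and $j\le K$.

**Theorem 1.** *For all $n$ and $0<T<1$, we have $1/\lambda_{n,T}\le\omega_{n,T}\le\rho_{n,K}$.*

*Proof.* It suffices to show that $S\le RA$ at the end of each round. Consider the last straight movement of the round. Let $m$ always denote $n$ minus the current number of releases.

At the start of this movement, there is an $h$ such that $S\le V(h,m)A$ and all later releases of the round occur in zones at most $h$. Indeed:

- If the movement opens the first round, then $S=A$ and we take $h=\kappa_0$.
- If it opens a later round, then $S=A$ and $m\le n-2$. By Lemma 1, we may take $h=K$.
- If it starts with a turn in zone $j$, later releases occur at distance less than $2-\sigma_j-T$ from the destination. By (c), we may take $h=\kappa(j)$.

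Group the later releases by zone. Consider the group in zone $j$, and assume that $S\le V(j,m)A$ just before its first release. In particular $V(j,m)\ge1$, since $S\ge A>0$. Let $\bar S$, $\bar A$ and $\bar m\le m-1$ be the values just after its last release. We show that $\bar S\le V(j-1,\bar m)\bar A$.

Let $w^+$ be the weight of the requests of the group released between the vehicle and its destination. Let $w^-$ be the weight of the others. Then $\bar S=S+w^++w^-$ and $\bar A\ge A+w^+$.

Turning at the last release of the group would serve every request counted in $w^-$. For $j=1$ this is clear, because the delay forces the group to have a single request. For $j\ge2$, let $s$ and $s'$ be the distances to the destination at the release of such a request and at the last release. Then $s\le2\sigma_j<2s'$. The request would therefore be reached at most $(s-s')+(2-s')<2$ after its release.

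The vehicle did not turn. Hence $\bar S>V(\kappa(j),\bar m)w^-\ge vw^-$, where $v=V(\kappa(j),m-1)>1$. By (3),
$$\psi(v)\bar S\le\bar S-w^-=S+w^+\le V(j,m)\bar A\le\psi(v)V(j-1,m-1)\bar A .$$
Thus $\bar S\le V(j-1,\bar m)\bar A$. The next group lies in a zone at most $j-1$, so the assumption holds for it as well. At the end of the round, $S\le RA$. $\square$

**Remark 1.** The same proof works with $\kappa_0=\kappa(j)=K$ and $V(j,m)=(K+1)(1+1/K)^{K-j}$. Rule (c) then says to turn whenever $A'\ge S/(K+1)$. This algorithm does not depend on $n$, and its performance is at least $1/\rho_{\infty,K}$ on every finite instance with delay $T$.

## 4. A Strategy of the Adversary

In this section, we describe a strategy that prevents the vehicle from serving two requests. Releases are triggered by the position of the vehicle, so no assumption on its movements is needed.

For a small $\epsilon>0$, let $s_j=\sigma_j+3^j\epsilon$ for $1\le j\le K$, with $s_K<2$. Then
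$$s_j-s_i\ge T\quad\text{and}\quad s_j>2s_i>0\qquad(i<j).\tag{4}$$

The *opening request* is released at time 1, at an endpoint at distance at least 1 from the vehicle. Its *offset* is 1 by convention. Every other request has a *level* $j$ and offset $s_j$. This means that it is released at one endpoint when the vehicle is at distance $s_j$ from the other.

On release, each request receives a weight and a *list*, which is a strictly decreasing, possibly empty, sequence of levels. The adversary also keeps track of a request called the *target*, which is initially undefined. After releasing a request $f$, it proceeds as follows.

**(a)** It places a mark at distance $s_j$ from $f$, where $j$ is the first level in the list of $f$. If this list is empty, the mark is on $f$.

**(b)** If there is a target, it places a second mark at distance $s_j$ from the target, where $j$ is the first unused level in the list of the target. If no level remains, the mark is on the target.

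**(c)** It waits until the vehicle meets a mark. If this is the mark of (a), then $f$ becomes the target.

**(d)** If the mark is an endpoint, or if the target can no longer be reached in time, it stops. Otherwise it releases a request opposite the target, using up the level that defined the mark.

We call the lists *admissible* if two conditions hold for each request $f$ with a non-empty list. Let $s'$ be the offset of $f$, and $s''$ the offset of the first level in its list. Let $s$ be the offset of the target at the release of $f$. The conditions are
$$s'+s''+T\le2,\tag{5}$$
$$s/2+s'+s''<2.\tag{6}$$
Condition (6) is not required for the opening request.

**Lemma 2.** *If the lists are admissible, the following hold against any online algorithm.*

1. *Successive releases are at least $T$ apart.*
2. *The vehicle serves at most one request. If it serves $g$, the requests released after $g$ are exactly those in the list of $g$.*
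3. *Suppose that a request of offset $s'$ is released at time $r'$, while the target has offset $s$ and release time $r$. Then $r+2-s-s'\le r'\le r+2$.*

*Proof.* By (4) and (5), a mark that is not an endpoint is placed at distance at least $T$ from the vehicle. This proves 1. In 3, the lower bound is given by the travel time and the upper bound by rule (d).

Until the adversary stops, the vehicle cannot visit a request without meeting a mark. Suppose that at time $r''$ it meets a mark at distance $s''>0$ from the target, as updated in (c). Let $g$ be the latest earlier request at the opposite endpoint, if there is one, with release time $r$ and offset $s$. We claim that $r''-r>s''$.

- If the target has not changed, then $r''-r\ge s-s''>s''$ by (4).
- Otherwise $g$ is the former target. Let $s'$ be the offset of the new one. Then $r''-r\ge(2-s-s')+(2-s'-s'')>s''$ by (6).

The vehicle therefore cannot reach $g$ before time $r''+2-s''>r+2$. So all requests released at that endpoint before $r''$ are lost.

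It follows that only the latest request at each endpoint can still be served. If the adversary waits forever, or stops because the target is out of reach, nothing is served. Otherwise the vehicle reaches the target after its list has been used up, and serves no other request there. The requests at the other endpoint were released strictly earlier and are at distance 2, so they are lost. $\square$

A first application gives a bound with no unspecified constant.

**Proposition 1.** *For all $n$ and $0<T<2/3$, we have $1/\lambda_{n,T}\ge\rho_{n,K-2}$.*

*Proof.* Let $k=K-2\ge1$. Use $(n,k)$-balanced weights, and give $f_i$ the list $(\min(k,n-i),\dots,2,1)$. Since $\sigma_k\le\sigma_K/4<\frac12-\frac T4$, the lists are admissible for small $\epsilon$. If the vehicle serves $f_i$, the total weight is $\rho_{n,k}\delta_i$ by Lemma 2 and (2). $\square$

## 5. OPTiWinD with Delays in $\mathcal T$

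In this section, we show that Sweep has optimal performance when $T\in\mathcal T$. The definitions give the following values of $\kappa$.

- If $\frac2{2^{K-1}+1}\le T<\frac2{2^{K-1}}$, then $\sigma_K<1$. We have $\kappa(j)=K$ for $j<K$, and $\kappa(K)=\kappa_0=K-1$.
- If $\frac12\le T<\frac23$, then $K=3$, $(\kappa(1),\kappa(2),\kappa(3))=(3,2,1)$ and $\kappa_0=1$.

**Theorem 2.** *For all $n$ and all $T\in\mathcal T$, we have $\lambda_{n,T}=1/\omega_{n,T}$.*

*Proof.* Let $R=\omega_{n,T}$ and $V=V_R$. Unroll (3), choosing at each step a term that attains the minimum. This gives, for each $h$ and $m$, a list $L(h,m)=(j_1>\dots>j_t)$ of $t\le m$ levels, all at most $h$, such that
$$V(h,m)=R\prod_{u=1}^t\psi\big(V(\kappa(j_u),m-u)\big).\tag{7}$$

The opening request $f_1$ receives weight 1 and the list $L(\kappa_0,n-1)$. A request $f_i$ of level $j$ receives the list $L(\kappa(j),n-i)$ and the weight
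$$\delta_i=\frac{S_{i-1}}{V(\kappa(j),n-i)-1},$$
which is positive by Lemma 1. At most $n$ requests are released.

Every request $f_i$, with list $L(h,n-i)$, satisfies $S_i=V(h,n-i)\delta_i$. For $i\ge2$, it also satisfies $S_{i-1}/S_i=\psi(V(h,n-i))$. By (7), the total weight is $R\delta_i$ once the whole list of $f_i$ has been released. In view of Lemma 2 and Theorem 1, it remains to check admissibility.

For small $\epsilon$, it suffices to check (5) and (6) strictly at $\epsilon=0$. Condition (5) follows from the definitions of $\kappa$ and $\kappa_0$. For (6), there are two cases.

- If $\frac12\le T<\frac23$, every offset is at most $2T$. So (6) follows from (5).
- Otherwise every offset is at most 1. A request and the first entry of its list cannot both have level $K$. Hence $s/2+s'+s''\le\frac12+\frac32\sigma_K<2$. $\square$

**Corollary 1.** *For $\frac2{2^{K-1}+1}\le T<\frac2{2^{K-1}}$, we have*
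$$1/\lambda_{\infty,T}=\min_{v>1}\,(v+1)\Big(\frac v{v-1}\Big)^{K-1}.$$
*This equals $3+2\sqrt2$ on $[\frac23,1)$ and about $8.818$ on $[\frac25,\frac12)$. For $\frac12\le T<\frac23$, we have*
$$1/\lambda_{\infty,T}=\min_{v>1}\frac{v^2(v^2-v+1)}{(v-1)^3}\approx7.639 .$$

*Proof.* We claim that $R\ge\omega_{n,T}$ for all $n$ if and only if the system
$$v_0=R,\qquad v_j=v_{j-1}\psi(v_{\kappa(j)})\quad(1\le j\le K)$$
has a solution with all $v_j>1$.

Given a solution, induction shows that $V_R(j,m)\ge v_j$ for all $m$. Conversely, if $R\ge\omega_{n,T}$ for all $n$, the limits $v_j=\lim_mV_R(j,m)$ are at least 1 by Lemma 1, and they solve the system. Since $v_1>0$, we get $v_j\ge v_K>1$.

Solving the system in terms of $v=v_K$ in the first case, and of $v=v_2$ in the second, gives the formulas. $\square$

**Corollary 2.** *For $\frac23\le T<1$, we have $1/\lambda_{5,T}=2+\sqrt3\approx3.732$. For $\frac12\le T<\frac23$, the number $1/\lambda_{5,T}\approx4.080$ is the real root of $R(R-1)(R-4)=1$.*

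*Proof.* In both cases $\kappa_0=1$, so the equation to solve is $V_R(K,3)=R/(R-1)$. For $R>3$, recurrence (3) gives $V_R(j,1)=R-1$ for $j\ge1$ and $V_R(j,2)=R-2$ for $j\ge2$. It also gives
$$V_R(1,2)=\frac{R(R-2)}{R-1},\qquad V_R(1,3)=\frac{R(R-3)}{R-2}.$$
In the first case, $V_R(2,3)=\min\{V_R(1,3),V_R(1,2)-1\}$. In the second, $V_R(3,3)=\min\{\frac{R(R-3)}{R-1},R-3+\frac1R\}$. At the stated values of $R$, each minimum is attained by its second term and equals $R/(R-1)$. $\square$

**Remark 2.** Conjecture 2 of [1] implies that $\lambda_{5,T}$ is constant on $[\frac12,1)$, so it is false. For the same reason, Theorem 7 and Corollary 2 of [1] cannot hold on the whole of this interval. Their proof treats all positions in $(T-1,1-T)$ as equivalent. When $T<2/3$, some of these positions are more than $2T$ from an endpoint, which leaves time for an extra release.

## 6. OPTiWinD with Delays Tending to Zero

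In this section, we show that Theorem 1 is nearly tight for both measures, uniformly in $n$.

The highest levels cause two difficulties. They may violate (6), and a turn at such a level may prevent the offline vehicle from serving all requests. We deal with both by shortening some lists and lowering some weights.

**Proposition 2.** *Let $k\ge2$ and $\sigma_k+T\le2-1/k$. For all $n\ge1$, both $1/\lambda_{n,T}$ and $1/\gamma_{n+1,T}$ are at least $\rho_{n,k}-O(k^{-1/3}\log^2k)$, with an absolute implied constant.*

*Proof.* Let $\rho=\rho_{n,k}$. Since $\rho\le e(k+1)$ by Proposition 4 in the appendix, we may assume that $k$ is large. Put
$$D=\lceil4\log_2k\rceil,\quad d=2k^{-4},\quad i_0=\lceil k^{2/3}\rceil,\quad c=12e,\quad\eta=\frac{2cD}k,\quad\eta'=(1+cD)\eta .$$
Then $\eta'=O(D^2/k)$, and we may assume $\eta'\le1/2$. Choose $\epsilon$ so that $s_k\le2-1/k$.

We use only levels up to $k$. A level, or a request of that level, is *deep* if the level is at most $k-D$, and *shallow* otherwise. By (4), the delay $T$ and all deep offsets are at most $d$.

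For the performance, the opening request is $f_1$. For the competitive ratio, we open with an extra request $f_0$, of weight $1/\rho$ and list $(1)$. In both cases $\delta_1=1$. A vehicle that serves $f_0$ obtains at most $OPT/\rho$. Once the lists are shown to be admissible, we may thus assume that the vehicle serves exactly one request $f_i$, with $i\ge1$.

**1. The lists.** Each request $f_l$ with $l\ge1$ has one of four types:

- *early*, if $l\le i_0$;
- *shallow*, as defined above;
- *guarded*, if $l>i_0$ and the target at its release is shallow or is $f_1$;
- *ordinary*, in all other cases.

The list of $f_l$ is $(h,h-1,\dots,1)$, where $h=\min(k,n-l)$ if $f_l$ is ordinary and $h=\min(k-D,n-l)$ otherwise. No index exceeds $n$. Shallow requests occur only in the lists of ordinary ones, so the types are disjoint.

In each of (5) and (6), at most one of the offsets exceeds $d$, and that one is at most $2-1/k$. Hence the lists are admissible.

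**2. The weights.** Let $x$ be $(n,k)$-balanced. Put $b_l=(1-\eta')x_l$ for $l\le i_0$, and $b_l=x_l$ otherwise. Let $B_l=b_1+\dots+b_l$ and $q_l=b_l/B_l$. Since $B_{l-1}\ge X_{l-1}/2$, Proposition 6 gives
$$q_l\le\frac{q_l}{1-q_l}=\frac{b_l}{B_{l-1}}\le\frac c{\min(l,k)}\qquad(l\ge2).\tag{8}$$
Let
$$\mu_l=\begin{cases}q_l&\text{if $f_l$ is early or ordinary,}\\(1-\eta)q_l&\text{if $f_l$ is guarded,}\\(1-\eta')q_l&\text{if $f_l$ is shallow.}\end{cases}$$

A *run* of $f_1,\dots,f_l$ is a maximal sequence of consecutive requests at the same endpoint. Let $Z_l$ be the total weight of the runs of $f_1,\dots,f_l$ that do not end with a shallow request. The adversary chooses $\delta_l$ so that $\delta_l=\mu_lZ_l$. Explicitly, if the target is $f_j$, then
$$\delta_l=\mu_lZ_j\ \text{ if $f_l$ is shallow},\qquad\delta_l=\frac{\mu_l}{1-\mu_l}\,(Z_j+\delta_{j+1}+\dots+\delta_{l-1})\ \text{ if $f_l$ is deep}.$$
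Let $Y$ be the value of $Z_l$ at the last request. The total weight is at least $Y$.

**3. The online gain.** We show that $Y/\delta_i\ge\rho-O(D^2k^{-1/3})$.

By Lemma 2, the instance ends with the list $f_{i+1},\dots,f_{i+h}$ of $f_i$. In this list the shallow requests come first, and the last request, if any, is deep. Hence
$$\frac Y{\delta_i}=\frac P{\mu_i},\qquad P=\Big(1+\sum_{f_l\text{ shallow}}\mu_l\Big)\prod_{f_l\text{ deep}}\frac1{1-\mu_l},$$
where $l$ ranges over $i+1,\dots,i+h$. Let $i^*=\min(i+k,n)$. Since $1-q_l=B_{l-1}/B_l$, we can write
$$\frac Y{\delta_i}=\frac{B_{i^*}}{x_i}\cdot H\cdot\Gamma,\qquad H=\frac{x_iq_i}{b_i\mu_i},\qquad\Gamma=P\prod_{l=i+1}^{i^*}(1-q_l).\tag{9}$$

As $x$ is non-decreasing, $B_{i^*}\ge(1-\eta'i_0/i^*)X_{i^*}$. Moreover $\rho\le\min(n,e(k+1))\le e\,i^*$. By (2),
$$B_{i^*}/x_i\ge\rho-e\eta'i_0=\rho-O(D^2k^{-1/3}).$$
It therefore suffices to prove that $H\Gamma\ge1-O(D^2k^{-4/3})$.

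*Case 1: $f_i$ is ordinary.* Here $H=1$ and $i+h=i^*$, and the deep requests of the list are ordinary. Let $Q$ be the sum of $q_l$ over its shallow requests. By (8), $Q\le cD/i_0$. Thus
$$\Gamma\ge(1+(1-\eta')Q)(1-Q)\ge1-\eta'Q-Q^2=1-O(D^2k^{-4/3}).$$

In the remaining cases, the list has only deep requests. There are at most $D$ indices $l$ with $i+h<l\le i^*$, and they all exceed $k/2$. By (8), the product of their factors $1-q_l$ is at least $1-\eta$.

*Case 2: $f_i$ is guarded.* All requests of its list are ordinary. So $\Gamma\ge1-\eta=1/H$.

*Case 3: $f_i$ is early or shallow.* Here $H=1/(1-\eta')$. Each request of the list has $\mu_l\ge(1-\eta)q_l$, so
$$\frac{1-q_l}{1-\mu_l}\ge1-\eta\,\frac{q_l}{1-q_l}.$$
By (8), the sum of $q_l/(1-q_l)$ over the list is at most $c(1+\ln k)\le cD$. So $\Gamma\ge(1-\eta)(1-cD\eta)\ge1/H$.

This proves the statement about the performance.

**4. The offline gain.** For the instance that opens with $f_0$, we show that $OPT\ge(1-k^{-2})Y$. As $\rho=O(k)$, this completes the proof.

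Number the runs of $f_1,f_2,\dots$ in order, so that run 1 is $\{f_1\}$. Let $g_p$ be the last request of run $p$, with release time $r_p$ and offset $u_p$. It is the target during run $p+1$. By Lemma 2, a request of run $p+1$ with offset $s$ is released at a time $r$ with
$$r_p+2-u_p-s\le r\le r_p+2.\tag{10}$$
If $g_p$ is shallow, then $g_{p+1}$ is guarded and $g_{p+2}$ is deep, whenever they exist. So at most one of any three consecutive $g_p$ is shallow.

Discard the runs that end with a shallow request. The others have total weight $Y$. Among them, also discard those whose index lies in the lightest residue class modulo $k^2$. The remaining runs weigh at least $(1-k^{-2})Y$. They form maximal blocks of fewer than $k^2$ consecutive runs.

In a block starting with run $a$, the offline vehicle visits the endpoint of run $p$ at time $t_p=r_a+2(p-a)$. All $u_p$ in the block are at most $d$, so (10) gives
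$$0\le t_p-r_p\le2k^2d=4k^{-2}.\tag{11}$$
The releases of run $a$ span at most 2 time units, so this run is served at $t_a$. For $p>a$, every release of run $p$ occurs no later than $t_p$, and no earlier than
$$r_{p-1}+1/k-d\ge t_{p-1}=t_p-2.$$
So run $p$ is served at $t_p$.

The first block can be reached in time, since it starts after time 1. It remains to connect a block ending with run $p$ to the next one, which starts with some run $a\ge p+2$.

- If $a=p+2$, the two runs are at the same endpoint. By (10) and (11), $r_a\ge r_p+2/k-2d\ge t_p$.
- If $a\ge p+3$, then (10) and (11) give
$$r_a\ge r_p+6-u_p-2(u_{p+1}+u_{p+2}+u_{p+3})\ge r_p+2+2/k-5d\ge t_p+2.$$

Hence the itinerary is feasible. $\square$

**Theorem 3.** *For all $n\ge2$ and $0<T<1$, we have $1/\gamma_{n,T}\le1/\lambda_{n,T}\le\rho_{n,K}$, and*
$$\frac1{\lambda_{n,T}}\ge\rho_{n,K}-e-\varepsilon_K,\qquad\frac1{\gamma_{n,T}}\ge\rho_{n,K}-e-1-\varepsilon_K .$$
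*If $T$ is regular, then*
$$\frac1{\lambda_{n,T}}\ge\rho_{n,K}-\varepsilon_K,\qquad\frac1{\gamma_{n,T}}\ge\rho_{n-1,K}-\varepsilon_K .$$

*Proof.* The upper bound is Theorem 1. For regular $T$, apply Proposition 2 with $k=K$.

For general $T$, the case $K=2$ is absorbed by the constant in $\varepsilon_K$. If $K\ge3$, then $T<2/3$ and $\sigma_{K-1}+T<1+T/2<4/3$. So Proposition 2 applies with $k=K-1$. By Propositions 4 and 5, we have $\rho_{n,K-1}\ge\rho_{n,K}-e-e/K$ and $\rho_{n-1,K-1}\ge\rho_{n,K-1}-1$. $\square$

**Corollary 3.** *For $0<T<1$, both $1/\lambda_{\infty,T}$ and $1/\gamma_{\infty,T}$ equal $e\log_2(1/T)+O(1)$. For regular $T$, both equal $e(K+\frac12)+O(K^{-1/3}\log^2K)$.*

*Proof.* Let $n\to\infty$ in Theorem 3 and use Proposition 4. $\square$

## 7. Generalisation to Geodesic Metric Spaces

In this section, we show that the logarithmic dependence on $T$ does not extend to all spaces. A metric space is *geodesic* if any two points are joined by a path whose length is their distance. Time windows still have length 2, and the starting point is arbitrary.

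**Theorem 4.** *Let $0<T<2$ and $N=\lceil2/T\rceil-1$. In every geodesic metric space of diameter 2, the optimal performance with at most $n$ requests is at least $1/\rho_{n,N}$. There is such a space in which equality holds for all $n$ and all $0<T<2$.*

*Proof.* Let $x$ be $(n,N)$-balanced. We use rounds as in Section 3. The vehicle follows a shortest path to one request, initially the first of the round. The round ends when it arrives. It switches to a new request $f_l$ if and only if $\delta_l\ge Sx_l/X_l$, where $S$ is the weight released in the round, including $f_l$.

Suppose that the round ends at $f_i$. At the release of $f_i$, we had $S\le\delta_iX_i/x_i$. At most $N$ requests follow it in the round. Each such request $f_l$ was declined, so it multiplied $S$ by at most $X_l/X_{l-1}$. By (2), the round ends with $S\le\rho_{n,N}\delta_i$.

For equality, take the finitely supported probability vectors on $\mathbb N$, with the $\ell_1$ distance. This space is convex, hence geodesic, and has diameter 2. At time $lT$, for $l\le n$ and provided nothing has been served yet, release a request of weight $x_l$. Place it at an unused basis vector outside the support of the vehicle's position.

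Each request is at distance 2 from the vehicle when released, and at distance 2 from every other request. If $f_i$ is the first request served, it is therefore served at time $iT+2$, and no other request can be served afterwards. The total weight is then $X_{\min(i+N,n)}=\rho_{n,N}x_i$. $\square$

In the worst space, the inverse performance thus tends to $2e/T+O(1)$ as $n\to\infty$.

## 8. Conclusion

On a segment, every positive delay allows a deterministic performance that is bounded away from zero independently of $n$. For $0<T<1$, we have determined the inverses of the optimal performance and competitive ratio up to an additive constant, and the performance exactly when $T\in\mathcal T$.

Exact values for all $n$ remain open for the performance outside $\mathcal T$, and for the competitive ratio when $T<1$. For the performance, the obstacle is condition (6). When it fails, a request that the vehicle has abandoned may still be reachable at its next turn, and recurrence (3) does not account for this.

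## Appendix

This appendix collects the properties of $\rho_{n,k}$. For $k=1$, this number is the inverse of the quantity $\alpha_n$ of [1].

Let $M$ be the $n\times n$ matrix with $M_{il}=1$ if $l\le i+k$, and $M_{il}=0$ otherwise. It is non-negative and irreducible. By the Perron–Frobenius theorem [3, Chapter 8], its spectral radius $\rho$ is an eigenvalue with positive left and right eigenvectors. Consequently, for a non-zero vector $y\ge0$, the inequality $My\ge Ry$ implies $\rho\ge R$, and $My\le Ry$ implies $\rho\le R$.

**Proposition 3.** *We have $\rho=\rho_{n,k}$, and a positive right eigenvector $x$ is $(n,k)$-balanced.*

*Proof.* Let $R\ne0$ be real. In terms of partial sums, $Mx=Rx$ reads $X_{i-1}=X_i-X_{\min(i+k,n)}/R$, with $X_0=0$. A non-zero solution has $X_n\ne0$, so we normalise $X_n=1$. Then $X_{n-m}=P_m$, where $P_m=1$ for $m\le0$ and $P_{m+1}=P_m-P_{m-k}/R$ for $m\ge0$.

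By Pascal's rule, $P_m$ is the left side of (1) with $m$ in place of $n$. So the real roots of (1) are the non-zero real eigenvalues of $M$, and the largest is $\rho$. The eigenvector equation is (2), which shows that $x$ is non-decreasing. $\square$

**Proposition 4.** *We have $\rho_{n,k}\le n$ and $\rho_{n,k}\le\rho_{\infty,k}\le e(k+1)$. Moreover $\rho_{n,k}\to\rho_{\infty,k}$ as $n\to\infty$.*

*Proof.* First, $\rho x_n=X_n\le nx_n$. Next, the vector $y_i=(1+1/k)^i$ satisfies $(My)_i\le(k+1)y_{i+k}=\rho_{\infty,k}y_i$.

For the limit, let $n>2k$ and $z_i=x_i/X_i$. By (2),
$$\rho z_i\prod_{l=i+1}^{i+k}(1-z_l)=1\qquad(1\le i\le n-k).$$
Multiply these identities. Each $l$ with $k<l\le n-k$ contributes $z_l(1-z_l)^k\le1/\rho_{\infty,k}$. The other factors $z_l$ and $1-z_l$ are at most 1. Hence $\rho^{n-k}\ge\rho_{\infty,k}^{\,n-2k}$. $\square$

**Proposition 5.** *We have $\rho_{n-1,k}\ge\rho_{n,k}-1$ for $n\ge2$, and $\rho_{n,k-1}\ge(1-1/k)\rho_{n,k}$ for $k\ge2$.*

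*Proof.* For the first inequality, use the vector $(x_2,\dots,x_n)$ and the bound $X_{\min(i+k,n)}-x_1\ge(\rho-1)x_i$.

For the second, let $F$ be the piecewise linear function with $F(i)=X_{\min(i,n)}$ at integers $i\ge0$. Let $G(u)=F(\lceil u\rceil+k)$. By (2), $\rho F'\le G$ almost everywhere. The function $G$ is non-decreasing, and its mean on $[v-1,v]$ is $F(v+k)$.

Put $\theta=k/(k-1)$. For $v\ge\theta$, the mean of $G$ on $[v-\theta,v]$ is therefore at most $F(v+k)$. So the numbers $y_i=F(i\theta)-F((i-1)\theta)$ satisfy
$$\rho y_i\le\theta F(i\theta+k)=\theta F((i+k-1)\theta)=\theta\sum_{l\le\min(i+k-1,n)}y_l .$$
Hence $\rho_{n,k-1}\ge\rho/\theta$. $\square$

**Proposition 6.** *For $k\ge2$ and $2\le l\le n$, we have $X_{l-1}\ge x_l\min(l,k)/(6e)$.*

*Proof.* Let $1\le j<l$ with $l-j\le k/2$. If $j+k\ge n$, then $x_j=x_l$. Otherwise
$$\rho x_j=X_{j+k}\ge(j+k-l+1)x_l\ge\frac{k+1}2\,x_l .$$
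In both cases $x_j\ge x_l/(2e)$. The number of such indices $j$ is $\min(l-1,\lfloor k/2\rfloor)\ge\min(l,k)/3$. $\square$
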